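# Quadratically Many Arcs in a Time-Optimal Problem for $N$ Double Integrators with One Linear State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-optimal transfer to the origin of $N$ double integrators with separately bounded controls, coupled by one linear state constraint that holds strictly at the origin. For $N=1$ and a start off the state boundary, Dmitruk and Samylovskiy found at most four arcs, at most one component of the contact set, and at most one atom of the measure in the maximum principle. For every $N\ge5$ we construct an open set of problems in which each of these three numbers is at least $\lfloor (N-3)^2/4\rfloor$. The order is sharp: every feasible problem has an optimal process with $O(N)$ arcs per control and $O(N^2)$ components of the contact set, and for generic coefficients its measure has $O(N^2)$ atoms. If the constraint only bounds the sum of the velocities, the number of arcs needed in the worst case has the same order as the maximal number of $k$-sets of $N$ points in the plane, so it is still superlinear.

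## 1 Statement of the Problem

Let $x,y,u\in\mathbb R^N$ be the vectors of positions, velocities and accelerations of $N$ material points, each moving along a line. We study the problem

$$\dot x=y,\quad \dot y=u,\qquad (x,y)(0)=(x_0,y_0),\quad (x,y)(T)=0,\tag{1}$$

$$T\to\min,\qquad |u_i|\le1\quad(i=1,\dots,N),\tag{2}$$

in which the points are coupled only by the inequality

$$h:=c\cdot y-a\cdot x+b\ \ge\ 0\qquad(a,c\in\mathbb R^N,\ b>0).\tag{3}$$

The controls are measurable. Let $\mathcal D$ be the set of starting points of admissible processes. By weak-* compactness, an optimal process exists for each point of $\mathcal D$. The *contact set* of a process is $M=\{t:h(t)=0\}$. A scalar or vector control has *at most $m$ arcs* if $[0,T]$ can be cut into at most $m$ intervals, inside each of which the control coincides a.e. with a real-analytic function.

Without (3) we have $N$ independent copies of the Feldbaum problem [1], and $2N$ arcs suffice; see [2] for arbitrary endpoints. The problem with (3) and $N=1$ was solved by Dmitruk and Samylovskiy [3]. In their synthesis, an optimal process starting off the state boundary has at most four arcs, its contact set is connected, and the measure attached to the constraint has at most one atom.

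Related work on state constraints mostly treats one longer chain of integrators. Syntheses for the triple integrator with bounds on its coordinates are given in [4, 5]. Constraints of order three can force infinitely many contacts [6, 7]. For a vector control, the number of contacts is bounded in [8] in a particular planetary landing problem. We know of no earlier estimates in terms of $N$ for problem (1)–(3), whose constraint has order at most two.

We determine how far the structure found in [3] extends to $N>1$. Sections 3 and 4 give an example, stable under all small changes of the data, with about $N^2/4$ boundary intervals and as many atoms (Theorem 1). Sections 5 and 6.1 give upper bounds of the same order for a suitably chosen optimal process, with a genericity assumption in the case of atoms (Theorem 2). Section 6.2 treats the constraint $\sum y_i\ge-b$. It is elementary for $N=1$, but for general $N$ counting its arcs is equivalent, up to constant factors, to the planar $k$-set problem (Theorem 3).

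## 2 Formulation of the Maximum Principle

Throughout, we write

$$v=c\cdot u,\quad z=a\cdot y,\qquad\text{so that}\qquad \dot h=v-z,\quad \dot z=a\cdot u.\tag{4}$$

We use the maximum principle (MP) of Dubovitskii and Milyutin [9, 10]. If a process with $h(0)>0$ is optimal, there are left-continuous functions of bounded variation $\varphi,\psi$ with values in $\mathbb R^N$ and a left-continuous nondecreasing function $\mu$ with $\mu(0)=0$, not all zero, such that

$$d\varphi=a\,d\mu,\qquad d\psi=-\varphi\,dt-c\,d\mu,\tag{5}$$

$$h\,d\mu=0,\qquad u_i\in\operatorname{Sign}\psi_i\ \text{ a.e.}\tag{6}$$

Here $\operatorname{Sign}0=[-1,1]$. Any nonzero triple satisfying (5), (6) will be called a *collection of multipliers*. Since $h(T)=b>0$, the measure $d\mu$ vanishes near $T$.

We also need an *auxiliary problem*: maximize $\int_0^Th\,dt$ over admissible processes with a fixed $T$. Its MP contains one more multiplier $\lambda\ge0$, with $(\lambda,\varphi,\psi,\mu)\ne0$. Conditions (6) are unchanged, the function $\mu$ in (5) is replaced by $p=\lambda t+\mu$, and the energy is conserved:

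$$\varphi\cdot y+\psi\cdot u+\lambda h=\mathrm{const}\quad\text{a.e.}\tag{7}$$

In the time-optimal problem we put $p=\mu$. Let $\hat u$ be another control on $[0,T]$ with the same endpoints. Integrating the differential of $\varphi\cdot(\hat x-x)+\psi\cdot(\hat y-y)$, we get in both problems

$$\int_0^T\psi\cdot(\hat u-u)\,dt=\int_0^T(\hat h-h)\,dp.\tag{8}$$

This gives the standard sufficiency statement for convex problems.

**Lemma 1.** *If an admissible process has a collection of multipliers with $\psi(T)\neq0$, then it is time-optimal, and every time-optimal process with the same starting point satisfies (6) with these multipliers.*

**Proof.** Take an admissible control $\hat u$ with time $\hat T\le T$ and extend it by zero. The left side of (8) is nonpositive, while the right side equals $\int\hat h\,d\mu\ge0$. Both therefore vanish, which gives (6) for $\hat u$. In particular $\hat u\ne0$ a.e. near $T$, so $\hat T=T$. $\square$

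## 3 The Lower Bound: Description of the Example

Let $N=n+r+1$ with $n,r\ge2$, and take the constraint

$$y_1+\dots+y_n\ \ge\ 2(x_{n+1}+\dots+x_{n+r})+2(r-1)x_N-b,\qquad b=\frac{n^2-1}{8r-4}.\tag{9}$$

Call the first $n$ points *followers* and the others *drivers*. Each driver will switch only twice, but together they make $z$ oscillate. On the boundary $v=z$, so every follower has to respond to every oscillation.

Put

$$L=n-1,\qquad \tau_q=1+2L(q-1)\quad(1\le q\le r),\qquad \theta=\tau_r+L,\qquad T=\theta+\frac{L}{4r-2}.$$

We define a control on $[0,T]$ and obtain the starting point by integrating (1) backwards from the origin.

**1)** Let $J_{n+q}=(\tau_q,\tau_q+L)$ for $1\le q\le r$, and $J_N=(1,\theta)$. For a driver $i$, put $u_i=1$ on $J_i$ and $u_i=-1$ elsewhere.

Outside $(1,\theta)$ we have $\dot z=-(4r-2)$, so $z(\theta)=L$. On each $J_{n+q}$ with $q\le r$, the function $z$ rises from $-L$ to $L$ with slope $2$. Between these intervals it falls back with slope $-2$. For $1\le i\le n-1$, it passes the value $2i-n$ upwards at the moments $\sigma_{qi}$ and downwards at the moments $\rho_{qi}$, where

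$$\sigma_{qi}=\tau_q+i-\tfrac12\quad(1\le q\le r),\qquad \rho_{qi}=\tau_{q+1}-i+\tfrac12\quad(1\le q\le r-1).$$

**2)** Let $G_{qi}=(\sigma_{qi}-\frac14,\sigma_{qi}+\frac14)$ and $M=[1,\theta]\setminus\bigcup G_{qi}$. Put

$$v=-n\ \text{ on }[0,1),\qquad v=z\ \text{ on }M,\qquad v=2i-n\ \text{ on }G_{qi},\qquad v=n\ \text{ on }(\theta,T].$$

For a follower $i$, let $u_i$ be the point of $[-1,1]$ nearest to $v+n+1-2i$. Then $u_1+\dots+u_n=v$, in agreement with (4).

On $(\theta,T]$ we have $\dot h=n-z>0$, and the integral of $n-z$ over this interval is $b$. Hence $h(\theta)=0$. Going backwards, we find $h=0$ on $M$ and $h=\frac1{16}-(t-\sigma_{qi})^2$ on $G_{qi}$. On $[0,1)$ we have $z>-L$, so $\dot h<0$ and $h>0$.

Thus the process is admissible. Its contact set is $M$, which consists of $r(n-1)+1$ segments.

## 4 The Lower Bound: Analysis of MP

**3)** We first construct multipliers. For $1\le i\le n$, let

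$$g_i(t)=t-\frac{i+1}2,\qquad M_i=\{t\in M:\ |u_i(t)|<1\}.$$

The sets $M_i$ are disjoint and cover $M$ except for the points $\rho_{qi}$. Put $\mu=g_i$ on $M_i$.

The left end of $G_{qi}$ lies in $M_i$, its right end lies in $M_{i+1}$, and $g_i(\sigma_{qi}-\frac14)=g_{i+1}(\sigma_{qi}+\frac14)$. Also $g_1(1)=0$. We can therefore extend $\mu$ continuously by constants to the intervals outside $M$, with $\mu(0)=0$. At $\rho_{qi}$ we pass from $M_{i+1}$ to $M_i$, so $\mu$ jumps by $\frac12$. Thus

$$d\mu=\mathbf 1_M\,dt+\frac12\sum_{q=1}^{r-1}\sum_{i=1}^{n-1}\delta_{\rho_{qi}}.\tag{10}$$

For the followers put $\psi_i=g_i-\mu$ and $\varphi_i=-1$. We have $g_1>\dots>g_n$. Moreover, $\mu>g_1$ for $t<1$, $\ \mu=g_i$ on $M_i$, $\ g_{i+1}<\mu<g_i$ on $G_{qi}$, and $\mu<g_n$ for $t>\theta$. Hence $u_i\in\operatorname{Sign}\psi_i$.

For the drivers let $w(t)=\int_0^t\mu(\tau)\,d\tau$, and let $\ell_i$ be the affine function equal to $w$ at both ends of $J_i$. Put

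$$\psi_i=a_i(\ell_i-w),\qquad \varphi_i=a_i(\mu-\dot\ell_i).$$

The function $w$ is convex and is not affine on $J_i$. So $\psi_i$ is positive on $J_i$ and negative outside its closure.

Conditions (5), (6) hold and $\psi(T)\ne0$. By Lemma 1, the process is optimal.

**4)** The optimal process is unique. By Lemma 1, any optimal control agrees with ours for the drivers, so it produces the same $z$. It also agrees with ours outside $M$, where no $\psi_i$ vanishes. On $M$, the support of $d\mu$, it must have $h=0$ and hence $v=z$. On each $M_i$ this determines the only control $u_i$ not fixed by the signs of $\psi$.

**5)** The multipliers are unique up to a positive factor. Let $(\tilde\varphi,\tilde\psi,\tilde\mu)$ be any collection. For the followers, (5) gives $\tilde\psi_i=\tilde g_i-\tilde\mu$ with affine $\tilde g_i$, and (6) gives $\tilde\mu=\tilde g_i$ inside $M_i$.

An endpoint $t$ of a component of $M$ lies in some $M_i$, and $u_i$ jumps upwards there. Hence $\tilde\psi_i(t-0)\le0\le\tilde\psi_i(t+0)$. Since $\Delta\tilde\psi_i=-\Delta\tilde\mu\le0$, the function $\tilde\mu$ is continuous at $t$. It is constant on the intervals outside $M$, so

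$$\tilde g_1(1)=0,\qquad \tilde g_{i+1}(\sigma_{qi}+\tfrac14)=\tilde g_i(\sigma_{qi}-\tfrac14).$$

Taking $q=1,2$, we get $\tilde g_{i+1}(t)\equiv\tilde g_i(t-\frac12)$. Therefore $\tilde g_i=\gamma g_i$ with a common $\gamma$, and $\tilde\mu=\gamma\mu$.

For a driver, $\tilde\psi_i-\gamma\psi_i$ is now affine. It vanishes at both switching moments, hence identically. So the whole collection is $\gamma$ times ours, and $\gamma>0$.

**6)** We turn to nearby problems. Let a sequence of data $(a^\nu,c^\nu,b^\nu,x_0^\nu,y_0^\nu)$ tend to the data of the example.

Let $u^+$ be obtained from $u$ by giving all followers the control $+1$. Applied from $(x_0,y_0)$, it keeps $h>0$ on $[0,T]$. So does $(1-\varepsilon)u+\varepsilon u^+$, and this control ends at a distance $O(\varepsilon)$ from the origin. Both properties persist in the $\nu$-th problem for large $\nu$. From such an endpoint the origin is reached in time $O(\sqrt\varepsilon)$ without meeting the boundary. Thus the problems are feasible for large $\nu$, and their optimal times satisfy $\limsup T^\nu\le T$.

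Take any optimal controls $u^\nu$, extended by zero. Every weak-* limit point is optimal for the example. By Step 4, $T^\nu\to T$, $\ u^\nu\to u$ weakly-*, and $h^\nu\to h$ uniformly.

Take any multipliers of these processes, normalized so that $|\varphi^\nu(0)|+|\psi^\nu(0)|+\mu^\nu(T^\nu)$ has the same value as in Step 3. For large $\nu$, the measures vanish in fixed neighborhoods of $0$ and $T$. By Helly's theorem, every subsequence has a further subsequence converging boundedly at the continuity points of its limit. The normalization, equations (5), and the relations

$$\int h^\nu d\mu^\nu=0,\qquad \int\Big(\sum_i|\psi_i^\nu|-\psi^\nu\cdot u^\nu\Big)dt=0$$

pass to the limit. By Step 5, the limit is our collection. Consequently $\mu^\nu\to\mu$ at the continuity points of $\mu$, and by (5), uniformly in $t$,

$$\psi_i^\nu+\mu^\nu\to g_i\quad(i\le n),\qquad \psi_i^\nu\to\psi_i\quad(i>n).\tag{11}$$

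**7)** Let $\nu$ be large. Then $h^\nu>0$ at the $r(n-1)$ points $\sigma_{qi}$. The measure $d\mu^\nu$ has positive mass in each interval into which these points cut $[0,T^\nu]$. So the contact set has at least $r(n-1)+1$ components.

By (11), $u^\nu$ is constant near each $\sigma_{qi}$. It is not constant between two neighboring such points, since its weak-* limit is not. Hence it has at least $r(n-1)$ arcs.

Finally, suppose that $\mu^\nu$ is continuous on $[\rho_{qi}-\frac14,\rho_{qi}+\frac14]$. The function $\mu^\nu-g_{i+1}$ is close to $0$ at the left end and close to $\frac12$ at the right end. On some subinterval it therefore goes from $\frac18$ to $\frac38$ while staying between these values. By (11), $u^\nu$ is constant there and $\ddot h^\nu$ is close to $2$. Thus $h^\nu$ has at most two zeros on the subinterval, and the continuous function $\mu^\nu$ is constant on it. But then $\mu^\nu-g_{i+1}$ decreases, a contradiction. So $d\mu^\nu$ has an atom near each $\rho_{qi}$.

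The sequence of data was arbitrary. Choosing $n=\lfloor (N-1)/2\rfloor$ and $r=\lceil (N-1)/2\rceil$, we arrive at the following result.

**Theorem 1.** *Let $N\ge5$ and $m_N=\lfloor (N-3)^2/4\rfloor$. There is a nonempty open set of data $(a,c,b,x_0,y_0)$ for which problem (1)–(3) is feasible and every optimal process has these properties:*

- *its control has more than $m_N$ arcs;*
- *its contact set has more than $m_N$ components;*
- *in every collection of multipliers, the measure has at least $m_N$ atoms.*

*Remark 1.* The atoms in (10) appear when the control keeping the trajectory on the boundary reaches its bound $-1$. This is the mechanism found in [3] at the tangency point $C$. In the example another follower then takes over, so the trajectory stays on the boundary and the event can be repeated.

## 5 The Upper Bound: The Case of Distinct Slopes

In this section we assume that

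$$c_i>0,\qquad\text{the slopes } k_i=a_i/c_i\ \text{ are nonzero and pairwise distinct.}\tag{12}$$

We fix $T$ and also assume that some admissible process on $[0,T]$ has $\hat h>0$ everywhere and $\|\hat u\|_\infty<1$. Let $u$ solve the auxiliary problem; a solution exists by compactness. No regularity of $u$ or $M$ is assumed.

**1)** If $\lambda=0$, then (8) with this $\hat u$ forces $\mu=0$ and $\psi=0$, hence $\varphi=0$. So we may take $\lambda=1$, and $p=t+\mu$ is strictly increasing. The adjoint equations give

$$\psi_i=c_i(g_i-\mu),\qquad \dot g_i=-\frac{\varphi_i}{c_i}-1=\mathrm{const}-k_ip,\tag{13}$$

with Lipschitz functions $g_i$. By (12), each $g_i$ and each difference $g_i-g_j$ with $i\ne j$ is strictly convex or strictly concave.

For each $i$ we mark the interior extremum point of $g_i$, if there is one. On the interval where $g_i$ decreases, $g_i-\mu$ strictly decreases, and we also mark the point where it changes sign, if there is one. This gives at most $2N$ marked points. On an open interval $I$ without marked points, every index $i$ is of one of two kinds:

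- *rising*: $g_i$ increases on $I$, and so $\varphi_i\le-c_i<0$ a.e.;
- *frozen*: $g_i$ decreases and $\psi_i$ has a constant nonzero sign on $I$.

**2)** Outside $M$, the function $\mu$ is locally constant, and each $\psi_i$ has at most two zeros in each complementary interval. We take $u$ right-continuous there, with components $\pm1$. On $M$ we have $\dot h=0$ a.e., so we may put $v=z$ at all points of $M$. The function $v$ is now defined everywhere on $(0,T)$.

**Lemma 2.** *Let $I$ be an open interval without marked points, and let $t'<t''$ be points of $I$ with $v(t')>v(t'')$. Then*

$$v(t')-v(t'')\le(t''-t')\sum_i|a_i|,\tag{14}$$

*and every value $s\in(v(t''),v(t'))$ is taken by $v$ in $(t',t'')$. In particular, $v$ has one-sided limits, and $v(t-0)\le v(t)\le v(t+0)$ on $I$.*

**Proof.** On a component of $I\setminus M$ all the $u_i$ are nondecreasing. At an endpoint belonging to $M$, the function $h$ has a minimum. Since $\dot h=v-z$, it follows that $v$ is nondecreasing on the closure of this component in $I$.

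Hence $[t',t'']$ meets $M$. Let $t_1,t_2$ be the first and last points of the intersection. Then $v(t')\le z(t_1)$ and $z(t_2)\le v(t'')$, which gives (14).

Let $\tau$ be the last point of $M\cap[t_1,t_2]$ with $z(\tau)\ge s$. Then $\tau<t_2$. If $z(\tau)>s$, then $\tau$ is the left end of a component of $I\setminus M$. At its right end $z\ge z(\tau)>s$, contrary to the choice of $\tau$. So $v(\tau)=z(\tau)=s$.

The last assertion holds because $v(t)+t\sum|a_i|$ is nondecreasing. $\square$

**3)** Fix an index $j$. Cut $(0,T)$ at the marked points and at the zeros of all $g_i-g_j$, $i\ne j$. There are at most $2(N-1)$ such zeros, so we obtain at most $4N-1$ open intervals. Let $I$ be one of them. If $j$ is frozen, $u_j$ is constant on $I$. Suppose that $j$ is rising.

The signs $e_i=\operatorname{sign}(g_i-g_j)$, $i\ne j$, are constant on $I$. Put $v_0=\sum_{i\ne j}c_ie_i$ and $v_\pm=v_0\pm c_j$. For $s\in[v_-,v_+]$ define a constant vector $u^s$ by

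$$u_i^s=e_i\quad(i\ne j),\qquad u^s_j=(s-v_0)/c_j,$$

so that $c\cdot u^s=s$. By (6) and (13), a.e. on $I$ we have, with componentwise inequalities,

$$\mu<g_j\ \Rightarrow\ u\ge u^{v_+};\qquad \mu>g_j\ \Rightarrow\ u\le u^{v_-};\qquad \mu=g_j\ \Rightarrow\ u=u^{v}.\tag{15}$$

Thus $u_j=1$ where $v\ge v_+$, and $u_j=-1$ where $v\le v_-$. For intermediate values, $u=u^v$ and $|u_j|<1$. By Step 2, intermediate values of $v$ occur only on $M$.

The functions $g_i$ with $i\neq j$ may still cross each other many times in $I$. The next lemma shows that these crossings cannot make $u_j$ oscillate. It takes the place of the connectedness of $M$ in [3].

**Lemma 3.** *For each $s\in(v_-,v_+)$, the set $E_s=\{t\in I:v(t)=s\}$ is connected.*

**Proof.** We have $E_s=\{t\in M\cap I:z(t)=s\}$, so this set is closed in $I$. If it is not connected, it contains points $t_1<t_2$ with no point of $E_s$ between them. By Lemma 2, there is $t_*\in[t_1,t_2]$ such that

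$$v<s\ \text{ on }(t_1,t_*),\qquad v>s\ \text{ on }(t_*,t_2).$$

Let $t$ be any of $t_1,t_*,t_2$. Then $v(t-0)\le s\le v(t+0)$, and (15) gives $\mu(t-0)\ge g_j(t)\ge\mu(t+0)$. Hence $\mu$ is continuous at $t$ and $\mu(t)=g_j(t)$. This has two consequences. First, $u_i=e_i$ on $I$ for every frozen $i$. Second, $\psi(t)\cdot u^s=\sum|\psi_i(t)|$, so by (7) the quantity $\varphi\cdot y+\psi\cdot u^s+h$ has the same value at the three points.

Let $t'<t''$ be two of these points, and let $\bar\varphi,\bar p$ be the mean values of $\varphi,p$ over $[t',t'']$. The adjoint equations give

$$\varphi(t)=\bar\varphi+a\,(p(t)-\bar p),\qquad \psi(t'')-\psi(t')=-(t''-t')\bar\varphi-c\,(p(t'')-p(t')).$$

Substituting these into the equality of the energies, we obtain

$$\begin{aligned}0={}&\bar\varphi\cdot\int_{t'}^{t''}(u-u^s)\,dt+h(t'')-h(t')\\&+(p(t'')-\bar p)\,(z(t'')-s)+(\bar p-p(t'))\,(z(t')-s).\end{aligned}\tag{16}$$

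Here $p(t')<\bar p<p(t'')$. Only rising indices contribute to the first term, and $\bar\varphi_i<0$ for them.

If $t_1<t_*$, apply (16) to $[t_1,t_*]$. There $u\le u^s$ and $u\ne u^s$ a.e. by (15), so the first term is positive. Since $h(t_1)=0$, $\ z(t_1)=s$ and $h(t_*)\ge0$, we get $z(t_*)<s$.

If $t_*<t_2$, apply (16) to $[t_*,t_2]$. Now the first term is negative, $h(t_2)=0$ and $z(t_2)=s$. We get $z(t_*)>s$.

For an interior $t_*$, these conclusions contradict each other. If $t_*$ equals $t_1$ or $t_2$, the one that applies contradicts $z(t_*)=s$. $\square$

**4)** Let $P=\{t\in I:v\ge v_+\}$ and $Q=\{t\in I:v\le v_-\}$.

There are no points $t_1<t_2<t_3<t_4$ of $I$ with $t_1,t_3\in P$ and $t_2,t_4\notin P$. Otherwise, choose $s\in(v_-,v_+)$ greater than $v(t_2)$ and $v(t_4)$. By Lemma 2, $E_s$ meets both $(t_1,t_2)$ and $(t_3,t_4)$. It does not contain $t_3$, contrary to Lemma 3.

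So $P$ has at most two components, and if there are two, the second reaches the right end of $I$. Hence $P$ has at most three boundary points in $I$. The same holds for $Q$, for which the excluded pattern is $t_1,t_3\notin Q$, $\ t_2,t_4\in Q$.

These boundary points cut $I$ into at most seven intervals. On each of them either $u_j\equiv\pm1$, or $h\equiv0$ and $u=u^z$. In the latter case $c_j\dot u_j=\dot z=a_ju_j+\mathrm{const}$. We have proved

**Lemma 4.** *Under the assumptions of this section, for each $j$ the segment $[0,T]$ can be cut into at most $7(4N-1)$ intervals on which $\ddot u_j=k_j\dot u_j$. On each of them either $u_j\equiv\pm1$ or $h\equiv0$.*

## 6 The Limit Cases

### 6.1 Arbitrary Coefficients

Let $a,c$ be arbitrary, and let $u^*$ be an optimal control with time $T>0$. Changing the signs of coordinates, we may assume that all $c_i\ge0$.

Multiply the whole process, including its starting point, by $1-1/\nu$. The new process has $\|u\|_\infty<1$ and $h\ge b/\nu$. Choose coefficients $(a^\nu,c^\nu)\to(a,c)$ satisfying (12), so close to $(a,c)$ that this process still satisfies the constraint strictly. Whenever $c_i=0$, we also arrange that $|k_i^\nu|\to\infty$. Let $u^\nu$ solve the corresponding auxiliary problem.

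Lemma 4 applies to $u^\nu$. On each interval of the common refinement of its $N$ partitions, either $h^\nu\equiv0$ or $u^\nu$ is constant. In both cases $h^\nu$ is a polynomial of degree at most two.

Pass to a subsequence along which all the cutting points converge. Consider an interval of the limit partition for $u_j$.

- If $c_j>0$, then $k_j^\nu\to a_j/c_j$. A subsequence of the bounded functions $u_j^\nu$ converges locally uniformly to a solution of $c_j\ddot u_j=a_j\dot u_j$.
- If $c_j=0$, then $\dot u^\nu_j$ is a multiple of $\exp(k_j^\nu t)$ whose integral has modulus at most $2$. It tends to zero locally uniformly, so a subsequence of $u_j^\nu$ converges to a constant.

We obtain an a.e. limit $u$. It is admissible for the original data with time $T$, hence optimal.

The common refinement for $u$ has at most $N(28N-7)$ intervals. On each of them $h$ is a nonnegative polynomial of degree at most two. The zeros of such a polynomial in a half-open interval $[t',t'')$ form a connected set. Since $h(T)>0$, the number of components of $M$ does not exceed the number of intervals.

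Now suppose that

$$\pm a_1\pm\dots\pm a_N\ne0\quad\text{for all choices of signs,}\tag{17}$$

and take any multipliers of this process. On an open interval of the refinement there are two possibilities.

- Some $u_j$ with $(a_j,c_j)\ne0$ is not one of the constants $\pm1$. By analyticity $|u_j|<1$ a.e., so $\psi_j\equiv0$. By (5), $d\mu$ has a density $C\exp(-a_jt/c_j)$ if $c_j\neq0$, and vanishes if $c_j=0$.
- All such $u_j$ are constants $\pm1$. Then $\ddot h\ne0$ by (17), and the interval contains at most one contact point.

Counting also the possible atoms at the cutting points, we obtain

**Theorem 2.** *For any $a,c\in\mathbb R^N$, $b>0$ and any starting point in $\mathcal D$, there is an optimal process in which each $u_j$ has at most $28N-7$ arcs. On these arcs $c_j\ddot u_j=a_j\dot u_j$, and $u_j$ is constant if $c_j=0$. The vector control has fewer than $28N^2$ arcs, and the contact set has fewer than $28N^2$ components.*

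*If (17) holds, then in every collection of multipliers of this process the measure has fewer than $56N^2$ atoms and no singular continuous part.*

*Remark 2.* For the constraint (9), each sum in (17) is twice an odd number. So (17) holds near the example, and all three quadratic bounds are sharp in order. The bound per control is then sharp in order as well. One cannot bound the arcs of every optimal process: if the constraint is inactive, a point with time to spare can use arbitrarily many switchings.

### 6.2 The Horizontal State Boundary $\sum y_i\ge-b$

Let $a=0$ and $c=(1,\dots,1)$. Denote by $S(N)$ the least number such that every starting point in $\mathcal D$ has an optimal control with at most $S(N)$ arcs. The scaling $(t,x,y)\mapsto(\gamma t,\gamma^2x,\gamma y)$ shows that $S(N)$ does not depend on $b$.

Take distinct affine functions $\ell_1,\dots,\ell_N$ of $t$. When their values are pairwise different, let $A_j(t)$ be the set of indices of the $j$ largest values. Define $\kappa(N)$ as the maximal number of different sets $A_j(t)$ for a fixed $j$, the maximum being taken over all such families and all $j$. Each set is described by linear inequalities in $t$, so it cannot recur. Hence $A_j(t)$ changes at most $\kappa(N)-1$ times. Clearly $\kappa$ is nondecreasing and $\kappa(N)\ge N$.

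The set $A_j(t)$ is cut off from the points $(\ell_i(0),\dot\ell_i)$ by a line with normal $(1,t)$. So, within a factor of two, $\kappa(N)$ is the maximal number of subsets of a fixed size that lines can cut off from $N$ points in the plane. These subsets are usually called $k$-sets. By the theorems of Tóth [11] and Dey [12], there are constants $C_1,C_2>0$ such that, for large $N$,

$$Ne^{C_1\sqrt{\log N}}\le\kappa(N)\le C_2N^{4/3}.\tag{18}$$

The recent preprint [13] lowers the exponent $4/3$ by a positive constant for halving lines, the central case of this problem. Connections between $k$-sets and parametric optimization are well known [14], and the devices in the next lemma are standard in that area.

**Lemma 5.** *(a) If $j(t)$ is a step function with values in $\{0,\dots,N\}$ and total variation at most $V\in\mathbb N$, then $A_{j(t)}(t)$ changes fewer than $\kappa(N+V)$ times.*

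*(b) There is an absolute constant $C$ such that $\kappa(2N)\le C\kappa(N)$.*

**Proof.** (a) Choose a sample moment in each interval between the crossings of the lines and the jumps of $j$. For each unit of a jump, add a line vanishing at the moment of the jump. Take it decreasing for an upward jump and increasing for a downward one. Make the new slopes generic and so steep that, at each sample moment, every new line is above all the old ones or below all of them.

The sum of $j(t)$ and the number of new lines lying above is then the same number $j^*$ at all sample moments. Each change of $A_{j(t)}(t)$ produces a change of $A_{j^*}$ in the enlarged family.

(b) A small perturbation of $2N$ given lines loses no set $A_j(t)$. So we may assume that different pairs of lines cross at different moments. The changes of $A_j$ then correspond to the crossing points with exactly $j-1$ lines above them.

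By the cutting lemma [15], the plane can be divided into an absolutely bounded number of triangles, possibly unbounded, such that the interior of each meets at most $N$ of the $2N$ lines. Each of the other lines passes entirely above or entirely below that interior. So the interior contains at most $\kappa(N)$ of our crossing points. Each side contains at most $2N\le2\kappa(N)$ of them. $\square$

**1)** We first bound $S(N)$ from below. Let $N\ge2$ and $n=\lfloor N/2\rfloor$. Take $n$ lines and a number $j$ for which $A_j(t)$ has $\kappa(n)$ values. After an affine change of time, all these values occur in $(1,2)$.

Add $n-j$ lines passing above this family on $[1,2]$, and $N-2n+j$ lines passing below it. For the resulting $N$ distinct lines, $A_n(t)$ takes $\kappa(n)$ values in $(1,2)$. Add a common affine function so that all slopes become positive and the $(n+1)$-st largest value $m(t)$ satisfies $m(1)=0$.

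Let $T=3$. Put $\mu=0$ on $[0,1]$, $\ \mu=m(t)$ on $[1,2]$, and $\mu=m(2)$ on $[2,3]$. Set $\psi_i=\ell_i-\mu$ and $\varphi_i=-\dot\ell_i$.

Outside $[1,2]$, put $u_i=\operatorname{sign}\psi_i$. On $(1,2)$, give the control $+1$ to the indices in $A_n(t)$, the control $N-2n-1\in\{-1,0\}$ to the next line, and $-1$ to the rest. Then $v=0$ on $(1,2)$. Since all slopes are positive, $v\le2n-N\le0$ on $(0,1)$, and $v\ge2n+2-N>0$ on $(2,3)$.

Take $b=\int_2^3v\,dt$ and integrate backwards from the origin. The process is admissible, $h=0$ on $[1,2]$, and Lemma 1 applies. Every optimal process has $v=0$ on $[1,2]$, because $\mu$ strictly increases there. At almost every moment of this segment only one $\psi_i$ vanishes, so the optimal control is unique. It determines $A_n(t)$, and therefore $S(N)\ge\kappa(\lfloor N/2\rfloor)$.

**2)** For the upper bound, take any starting point in $\mathcal D$. Construct an optimal control $u$ as in Section 6.1, with $c^\nu=c$ and $a^\nu\to0$.

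By (14), the total decrease of $v^\nu$ between the marked points tends to zero. At a marked contact point $v^\nu$ cannot jump down, since $h^\nu$ has a minimum there. Outside the contact set, $u_i^\nu$ can jump down only at the marked sign change of $g_i-\mu$, hence at most once.

Thus the negative variation of $v^\nu$ is at most $2N+o(1)$. Since $|v^\nu|\le N$, its total variation is at most $6N+o(1)$. Its values are integers outside the contact set and equal $z^\nu=o(1)$ on it. The limit $v=\sum u_i$ is therefore a.e. an integer step function with total variation at most $6N$.

**3)** We now redistribute this $v$ among the points. Let $\mathcal U_0$ be the set of controls $\tilde u$ with $|\tilde u_i|\le1$ and $\sum\tilde u_i=v$. Put

$$\Phi\tilde u=\Big(\int_0^T\tilde u\,dt,\ \int_0^Tt\,\tilde u\,dt\Big)\in\mathbb R^{2N}.$$

Every $\tilde u\in\mathcal U_0$ with $\Phi\tilde u=\Phi u$ produces the same $h$ and the same endpoint as $u$, so it is optimal. Linear functionals of $\Phi\tilde u$ have the form $\int\ell\cdot\tilde u\,dt$, where $\ell$ is a vector of affine functions.

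Given such vectors $\ell^1,\ell^2,\dots$, let $\mathcal U_q$ be the set of maximizers of $\int\ell^q\cdot\tilde u\,dt$ on $\mathcal U_{q-1}$. The constraints are pointwise, so these maximizations are pointwise too. Call two indices equivalent at stage $q$ if their strings $(\ell^1_i,\dots,\ell^q_i)$ coincide identically. Let $\Pi_q$ be the constant matrix that averages coordinates over the equivalence classes. By symmetry and convexity, $\Pi_q\,\mathcal U_q\subset\mathcal U_q$.

For all but finitely many $t$, the values of the strings order the classes strictly in the lexicographic sense. If $i$ is higher than $i'$, then a control in $\mathcal U_q$ has $\tilde u_i=1$ or $\tilde u_{i'}=-1$. Otherwise it could be improved by a small transfer from $i'$ to $i$. Together with the total $v$, this determines the sum over each class. Hence $\Pi_q\,\mathcal U_q$ consists of a single control, which we denote by $\bar u^q$.

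**4)** We choose the $\ell^q$ successively. Let $K_q=\Phi\,\mathcal U_q$, a compact convex set, and start from $\xi_0=\Phi u\in K_0$.

If $\xi_q=\Phi\bar u^q$, we stop. Otherwise, extend the segment from $\Phi\bar u^q$ through $\xi_q$ to its last point $\xi_{q+1}$ in $K_q$. This point lies on the relative boundary of $K_q$. Let $\ell^{q+1}$ define a functional that is not constant on $K_q$ and is maximal at $\xi_{q+1}$. Then $\xi_{q+1}\in K_{q+1}$ and $\dim K_{q+1}<\dim K_q$.

The procedure stops at some stage $d$ and expresses $\xi_0$ as a convex combination $\sum_{q=0}^d\beta_q\Phi\bar u^q$. Make one more step with $\ell_i^{d+1}\equiv i$. All classes are now singletons, so $\mathcal U_{d+1}$ consists of one piecewise constant control $u^\circ$. It belongs to every $\mathcal U_q$, whence $\bar u^q=\Pi_qu^\circ$. The control

$$\Big(\sum_{q=0}^d\beta_q\Pi_q\Big)u^\circ$$

is therefore optimal and has no more arcs than $u^\circ$.

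Choose a generic sample moment in each interval of constancy of $u^\circ$. For small $\varepsilon>0$, the affine functions $\sum_q\varepsilon^q\ell_i^q$ are ordered at these moments in the same way as the strings. For this family of lines, at the sample moments,

$$u_i^\circ=\mathbf 1_{A_{j_-}}(i)+\mathbf 1_{A_{j_+}}(i)-1,\qquad j_-=\Big\lfloor\frac{N+v}2\Big\rfloor,\quad j_+=\Big\lceil\frac{N+v}2\Big\rceil.$$

By Step 2, both $j_\pm$ have total variation at most $6N$. By Lemma 5(a), $u^\circ$ has at most $2\kappa(7N)$ arcs. Combining this with Step 1 and Lemma 5(b), we obtain

**Theorem 3.** *For the constraint $y_1+\dots+y_N\ge-b$ with $b>0$ and $N\ge2$,*

$$\kappa(\lfloor N/2\rfloor)\le S(N)\le2\kappa(7N).$$

*Consequently $S(N)=\Theta(\kappa(N))$. In particular, by (18), $S(N)\ge Ne^{\Omega(\sqrt{\log N})}$ and $S(N)=O(N^{4/3})$.*

## 7 Conclusion

For $N$ double integrators under one linear state constraint, the number of arcs needed has a bound independent of the coefficients, the starting point and the time of motion. Its exact order is $N^2$. The same order holds for the components of the contact set and, under (17), for the atoms of the measure. We did not try to close the gap between the constants.

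For a bound on the total velocity, the order of the number of arcs is that of the number of planar $k$-sets, so any estimate of either quantity transfers to the other. A natural next question is the order of the number of arcs when the constraint $y\ge kx-b$ of [3], with $k\ne0$, is imposed on the center of mass of $N$ equal points.
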